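# A SHORT CONVERGENCE PROOF FOR THE LANCZOS METHOD OF CONCUS, GOLUB AND WIDLUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L=M-N$ be a real linear operator with $M$ symmetric and positive definite and $N$ skew-symmetric, and let $K=M^{-1}N$ be bounded in the energy norm of $M$. Widlund showed that a Lanczos method for $Lu=f$ converges linearly in exact arithmetic, and superlinearly when $K$ is compact. A new proof is given, which includes all of his error bounds. It rests on an identity for the sum of two consecutive squared errors and on the Schwarz inequality for two explicit vectors. The linear rate and the superlinear convergence are obtained without the spectral theorem and without polynomial approximation. The bound in terms of the eigenvalues of a compact $K$ follows from the linear rate by deflation.

**1. Introduction.** This paper gives an elementary analysis of the method of Concus and Golub [2] and Widlund [15] for the equation

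$$Lu=f,\qquad L=M-N,$$

where $M$ is symmetric and positive definite and $N$ is skew-symmetric. We work in the real Hilbert space $H_M$ whose inner product is the energy form of $M$. All inner products and norms below are those of $H_M$. The operator $K=M^{-1}N$ then satisfies

$$(x,Ky)=-(Kx,y), \tag{1.1}$$

and the equation takes the form $(I-K)u=M^{-1}f$. We assume that $M^{-1}f\in H_M$ and that $K$ is bounded. Boundedness and compactness refer to $H_M$, the space in which the spectral theorem is applied in [15].

Let $e_k$ be the error after $k$ steps in exact arithmetic. For $\lambda>0$, let

$$r(\lambda)=\sqrt{1+\lambda^{-2}}-\lambda^{-1},\qquad C_m(\lambda)=\cosh\bigl(m\log r(\lambda)\bigr).$$

Thus $r(\lambda)\in(0,1)$ is the positive root of $r^2+2r/\lambda-1=0$. Widlund's theorem [15, §3] has three parts.

First, if $\Lambda>0$ and $\|K\|\le\Lambda$, then

$$\|e_k\|\le\frac{\sqrt{1+\Lambda^2}}{C_k(\Lambda)}\,\|e_0\|\le 2\sqrt{1+\Lambda^2}\;r(\Lambda)^k\,\|e_0\|. \tag{1.2}$$

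He introduces $\Lambda$ as a bound for the spectrum. This is the same condition, since the norm of a skew operator equals its spectral radius.

Second, let $K$ be compact, with eigenvalues $\pm i\lambda_1,\pm i\lambda_2,\dots$, where $\lambda_1\ge\lambda_2\ge\cdots\ge0$ and multiplicities are counted. Then the convergence is superlinear, and

$$\|e_k\|\le\frac{\sqrt{1+\lambda_1^2}}{C_{k-2\ell}(\lambda_{\ell+1})}\,\|e_0\|,\qquad 0\le 2\ell\le k. \tag{1.3}$$

If $K$ has finite rank, the sequence $\lambda_j$ is completed by zeros, and for $\lambda_{\ell+1}=0$ the right-hand side is read as a limit.

Third, for any bounded $K$,

$$\|e_{k+1}\|^2=\|e_{k-1}\|^2-\|e_{k+1}-e_{k-1}\|^2,\qquad k\ge1. \tag{1.4}$$

The bounds (1.2) and (1.3) are stated in [15] for even $k$. We prove them for all $k$, starting from the algorithm alone. The quantity that we estimate is

$$E_k=\bigl(\|e_k\|^2+\|e_{k+1}\|^2\bigr)^{1/2}.$$

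In §2 we express $E_k$ exactly in terms of the residual norms. In §3 we show that $E_k\le\Lambda r(\Lambda)^{k-1}\|e_0\|$ for $k\ge1$. For compact $K$ we also show that $E_{k+1}/E_k\to0$ unless the iteration terminates. An example and a comparison of constants are given in §4.

The earlier proofs known to us have three steps. A variational property bounds the error by a polynomial in $K$, the spectral theorem turns this into a scalar minimax problem, and Chebyshev polynomials estimate the minimum. Widlund uses the quasi-optimality of Galerkin approximations. Hageman, Luk and Young [8], Eisenstat [5] and Szyld and Widlund [14] use instead the exact optimality of the even and odd iterates, or the equivalent connection with a symmetric conjugate gradient method. This gives the shortest earlier route of which we are aware, and a better constant than ours; see the summary in [7, §5]. In the present proof of (1.2), the three steps are replaced by the identity (2.7) and one summation by parts. The superlinear convergence then requires neither the eigenvalues nor the linear rate. Only for (1.3) do we decompose $K$, and there we borrow Widlund's polynomial factor which removes the largest eigenvalues.

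Several other ingredients have precedents. The sum $d_k$ of §2 is known to be the reciprocal of the squared residual norm in Rapoport's minimal residual method [12]; see Higgins, Reed and Szyld [9]. The constant in the first inequality of (3.2) was found for that method by Freund and Ruscheweyh [6], who solved a complex Chebyshev problem. Du and Fan [4] bound a Galerkin error by a minimal residual norm for quasi-definite systems. We have not seen the equality (2.7) elsewhere. Our geometric weights are in the spirit of Combes and Thomas [1]. The idea of deriving superlinear convergence from the action of a compact operator on an orthonormal Krylov basis is found in Moret [11]. Karimi and Vavasis [10] and Diakonikolas and Orecchia [3] avoid Chebyshev polynomials for the symmetric conjugate gradient method in a different way, by relating it to accelerated gradient methods.

**2. Reformulation of the algorithm.** We use the form of the method given in [15, §2].

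ALGORITHM. Choose $u_0$, and set $u_{-1}=u_0$ and $\omega_1=1$. For $k=0,1,\dots$, compute

$$v_k=M^{-1}(f-Lu_k),\qquad \rho_k=\|v_k\|^2,$$

and stop if $\rho_k=0$. Otherwise set

$$\omega_{k+1}=\Bigl(1+\frac{\rho_k}{\rho_{k-1}\omega_k}\Bigr)^{-1}\quad\text{if }k\ge1,\qquad u_{k+1}=u_{k-1}+\omega_{k+1}(v_k+u_k-u_{k-1}).$$

With $e_k=u-u_k$ we have $v_k=(I-K)e_k$, and by (1.1)

$$\rho_k=\|e_k\|^2+\|Ke_k\|^2. \tag{2.1}$$

The algorithm therefore stops only at the solution. In that case we set all later errors equal to zero, and our error estimates hold trivially from that index on. We may thus assume that $\rho_0,\dots,\rho_k$ are positive.

Let

$$d_k=\frac1{\rho_0}+\dots+\frac1{\rho_k},\qquad d_{-1}=0,\qquad w_k=\frac{v_k}{\rho_k}.$$

The recursion for $\omega_{k+1}$ can be written $1/(\omega_{k+1}\rho_k)=1/\rho_k+1/(\omega_k\rho_{k-1})$, and so $\omega_{k+1}=1/(\rho_kd_k)$. Since $e_k-v_k=Ke_k$, the update of the solution becomes

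$$d_ke_{k+1}-d_{k-1}e_{k-1}=Ke_k/\rho_k. \tag{2.2}$$

Applying $I-K$ gives

$$d_kv_{k+1}-d_{k-1}v_{k-1}=Kw_k. \tag{2.3}$$

The vectors $v_j$ are mutually orthogonal, by the usual induction. Suppose that $(v_i,w_j)=\delta_{ij}$ for $i,j\le k$. Then

$$(Kw_k,w_j)=-(w_k,Kw_j)=-d_{k-1}\delta_{j,k-1},\qquad j\le k,$$

by (2.3) for $j<k$ and by (1.1) for $j=k$. Taking the inner product of (2.3) with $w_j$ now gives $(v_{k+1},w_j)=0$. It follows that the $w_j$ are orthogonal and that

$$\|w_j\|^2=d_j-d_{j-1},\qquad (Kw_j,w_{j+1})=d_j=-(Kw_{j+1},w_j), \tag{2.4}$$

while $(Kw_i,w_j)=0$ for $|i-j|\ne1$.

We note that (2.3) also gives

$$v_j=P_j(K)v_0,\qquad \deg P_j=j,\qquad P_j(1)=1. \tag{2.5}$$

Hence $v_0,\dots,v_{k-1}$ span the $k$th Krylov space. This space contains $u_k-u_0$ and is orthogonal to $v_k$, so $u_k$ is the Galerkin approximation of [15].

We now compute the error. The inner product of (2.2) with $e_k$ gives $d_k(e_{k+1},e_k)=d_{k-1}(e_k,e_{k-1})$. Since $d_{-1}=0$, consecutive errors are orthogonal. The vector $e_{k+1}-e_k$ is a combination of $v_0,\dots,v_k$, and therefore

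$$0=\bigl((I-K)e_{k+1},\,e_{k+1}-e_k\bigr)=\|e_{k+1}\|^2-(e_{k+1},Ke_k). \tag{2.6}$$

Next take the inner product of (2.2) with $Ke_k$. Using (2.6) at the indices $k$ and $k-1$ on the left, and (2.1) on the right, we obtain

$$d_k\|e_{k+1}\|^2+d_{k-1}\|e_k\|^2=1-\|e_k\|^2/\rho_k.$$

Since $d_{k-1}+1/\rho_k=d_k$, this says that

$$E_k^2=\|e_k\|^2+\|e_{k+1}\|^2=1/d_k. \tag{2.7}$$

It remains to show that $d_k$ grows rapidly.

**3. Estimates of the error.** We begin with a bounded $K$. Let $\|K\|\le\Lambda$, $\Lambda>0$ and $k\ge1$. For real numbers $t_0,\dots,t_k$, form the vectors

$$x=t_0w_0-t_2w_2+t_4w_4-\cdots,\qquad y=t_1w_1-t_3w_3+t_5w_5-\cdots,$$

where the indices do not exceed $k$. By (2.4),

$$(Kx,y)=\sum_{j<k}d_jt_jt_{j+1},$$

$$\|x\|^2+\|y\|^2=\sum_{j\le k}(d_j-d_{j-1})t_j^2=d_kt_k^2+\sum_{j<k}d_j(t_j^2-t_{j+1}^2).$$

The Schwarz inequality gives $2(Kx,y)\le\Lambda(\|x\|^2+\|y\|^2)$, that is,

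$$\sum_{j<k}d_j\Bigl(t_{j+1}^2+\frac2\Lambda\,t_jt_{j+1}-t_j^2\Bigr)\le d_kt_k^2. \tag{3.1}$$

Choose $t_0=1$ and $t_j=\Lambda r^{j-1}$ for $j\ge1$, where $r=r(\Lambda)$. The first bracket equals $1+\Lambda^2$, and all the others vanish because $r^2+2r/\Lambda-1=0$. Thus $(1+\Lambda^2)d_0\le d_k\Lambda^2r^{2k-2}$. By (2.7) and (2.1), we conclude that

$$E_k\le\frac{\Lambda r^{k-1}}{\sqrt{1+\Lambda^2}}\,\|v_0\|\le\Lambda r^{k-1}\|e_0\|,\qquad k\ge1. \tag{3.2}$$

To compare this with Widlund's bound, observe that for $\lambda>0$, $r=r(\lambda)$ and $m\ge1$,

$$\lambda r^{m-1}C_m(\lambda)=\tfrac12\lambda\,(r^{-1}+r^{2m-1})\le\tfrac12\lambda\,(r^{-1}+r)=\sqrt{1+\lambda^2}. \tag{3.3}$$

Hence (3.2) implies (1.2), which is trivial for $k=0$.

Now let $K$ be compact, and suppose that the iteration does not terminate. The two terms on the left of (2.3) are orthogonal, so $d_k^2\rho_{k+1}\le\|Kw_k\|^2$. Since $1/d_{k+1}\le\rho_{k+1}$ and $d_k\rho_k\ge1$,

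$$\frac{E_{k+1}^2}{E_k^2}=\frac{d_k}{d_{k+1}}\le d_k^2\rho_k\rho_{k+1}\le\frac{\|Kv_k\|^2}{\|v_k\|^2}. \tag{3.4}$$

The orthonormal sequence $v_k/\|v_k\|$ tends weakly to zero, and its image under $K$ therefore tends to zero in norm. Thus $E_{k+1}/E_k\to0$. In particular $\|e_k\|^{1/k}\to0$, which is the superlinear convergence.

For (1.3) we use the eigenvector expansion of the compact symmetric operator $K^2$; see [13, Chap. VI]. It shows that $H_M$ is the orthogonal sum of the null space of $K$ and of $K$-invariant planes, with $K^2=-\lambda_j^2I$ on the $j$th plane. Let $F$ be the orthogonal complement of the first $\ell$ planes. It is invariant under $K$, and the norm of $K$ on $F$ is $\lambda_{\ell+1}$. Following [15], set

$$\Pi(\mu)=\prod_{j=1}^{\ell}\frac{\mu^2+\lambda_j^2}{1+\lambda_j^2}.$$

The operator $\Pi(K)$ annihilates the first $\ell$ planes and multiplies every other summand by a number in $[0,1]$. Hence $\tilde e_0=\Pi(K)e_0$ lies in $F$, and $\|\tilde e_0\|\le\|e_0\|$.

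Let $m=k-2\ell\ge1$. Run the algorithm a second time with the initial error $\tilde e_0$, and mark its quantities with a tilde. This run stays in $F$. For $j\le m$, we have $\tilde v_j=p(K)v_0$ with $p=\tilde P_j\Pi$, a polynomial of degree at most $k$ with $p(1)=1$. By (2.5), $\tilde v_j$ is then a combination of $v_0,\dots,v_k$ whose coefficients add up to one. Thus

$$(z,\tilde v_j)=1,\qquad\text{where } z=w_0+\dots+w_k.$$

In particular none of $\tilde v_0,\dots,\tilde v_m$ vanishes, and Bessel's inequality gives

$$\tilde d_m=\sum_{j\le m}\frac{(z,\tilde v_j)^2}{\|\tilde v_j\|^2}\le\|z\|^2=d_k.$$

By (2.7) this means that $E_k\le\tilde E_m$. Applying (3.2) to the second run, in the space $F$, we obtain

$$E_k\le\lambda\,r(\lambda)^{k-2\ell-1}\|e_0\|,\qquad k>2\ell, \tag{3.5}$$

for every positive $\lambda\ge\lambda_{\ell+1}$.

For $k>2\ell$, the bound (1.3) follows from (3.5) and (3.3) by letting $\lambda$ decrease to $\lambda_{\ell+1}$. For $k=2\ell$, it follows from $E_k\le E_0=\|v_0\|\le\sqrt{1+\lambda_1^2}\,\|e_0\|$. We note that (3.5) also makes the superlinear convergence uniform in the initial error, since $r(\lambda)\le\lambda/2$ and $\lambda_\ell\to0$.

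The descent property requires only that $K$ be bounded. Take the inner product of (2.2) with $e_{k+1}$ and use (2.6). This gives

$$d_k\|e_{k+1}\|^2-d_{k-1}(e_{k-1},e_{k+1})=\|e_{k+1}\|^2/\rho_k.$$

For $k\ge1$ we may cancel $d_{k-1}=d_k-1/\rho_k$ to obtain $(e_{k-1},e_{k+1})=\|e_{k+1}\|^2$, which is equivalent to (1.4). This completes the proof of Widlund's theorem.

Finally, if $e_0$ lies in an invariant subspace of dimension $n$, then so do all the orthogonal vectors $v_j$. The solution is then reached in at most $n$ steps.

**4. An example and a comparison of the bounds.** The formulas can be checked by hand on the problem with $M=I$, $u_0=0$ and

$$K=\begin{bmatrix}0&-1&0\\1&0&-\sqrt2\\0&\sqrt2&0\end{bmatrix},\qquad f=\begin{bmatrix}1\\0\\0\end{bmatrix}.$$

Here $\Lambda=\|K\|=\sqrt3$ and $r=1/\sqrt3$. The iteration gives the following values.

| $k$ | $\rho_k$ | $1/d_k$ | $\lVert e_k\rVert^2$ |
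|---|---|---|---|
| 0 | 1 | 1 | 3/4 |
| 1 | 1 | 1/2 | 1/4 |
| 2 | 1/2 | 1/4 | 1/4 |
| 3 | 0 | – | 0 |

They agree with (2.7), and the first inequality of (3.2) is an equality for $k=2$.

For a general bounded $K$, let $s=\sqrt{1+\Lambda^2}$. The coefficient of $r^k\|e_0\|$ is $2s$ in (1.2) and $1+s$ in (3.2), where the left-hand side also includes $e_{k+1}$. Eisenstat's bound for the even iterates has the smaller coefficient $2$; see [5] and [7, (5.3)]. Our argument does not recover that refinement.

We note in conclusion that (2.7) can be written $E_k^2=\omega_{k+1}\rho_k$. Both factors are computed by the algorithm. In exact arithmetic, the combined error of two consecutive iterates is therefore known at no extra cost and without any information on the spectrum.
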